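# How long is the s-shape spectrum? Stopping time and maximality of the final hull

Claude

*Autonomous unpublished manuscript*

**Abstract**

The s-shape of a point set is the union of the lattice cells that it occupies. At the critical resolution, the s-shape spectrum repeatedly resets the cell volume to the volume of the current s-shape divided by the number of points. It stops when the points lie in distinct cells. We find when and where it stops for $n$ independent observations in a fixed dimension $d\ge2$. The density is assumed to be bounded, of bounded support and bounded variation, and bounded away from zero on some ball. The number of iterations is asymptotic in probability to $d\,2^{d-1}(d-\zeta(2)-\dots-\zeta(d))\,n/\log n$, with the same constant for all such densities. The final hull has asymptotically the largest volume among all s-shapes with the same lattice origin and one point per occupied cell. For $d\ge3$, with probability tending to one, it misses that volume by less than one cell. The largest volume itself satisfies a central limit theorem.

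*Keywords:* s-shape; Shape spectrum; Point set; Birthday problem; Close pairs; Coalescence

## 1. Introduction

A lattice description of a point set needs a cell size, and it is natural to let the data choose it. The s-shape was introduced for planar dot patterns by Ray Chaudhuri, Chaudhuri and Parui [1]. Ray Chaudhuri et al. [2] studied it as a set estimator in $d$ dimensions, together with a sequence of refinements called the *s-shape spectrum*. If the current s-shape has volume $V$, the next one uses cells of side $n^{-\delta}V^{1/d}$.

The consistency results of [2] concern $\delta<1/d$ and a fixed number of iterations. For $\delta=1/d$, Section 2.2 of [2] remarks that the iteration ends after finitely many steps, at a hull of maximal volume with one observation in each occupied cell. How many steps does it take? The answer depends on whether the final hull really is maximal among all cell sizes, and the recursion does not guarantee this. A lattice may separate the sample while a slightly finer one does not, so the iteration can jump over separating sizes.

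In this paper both questions are answered asymptotically for fixed $d\ge2$ and *regular* densities. These are the bounded densities of bounded support and bounded variation that are bounded away from zero on some ball. Put
$$c_d=2^d\bigl(d-\zeta(2)-\dots-\zeta(d)\bigr).$$
We prove that the length $T_n$ of the spectrum satisfies
$$\frac{T_n\log n}{n}\longrightarrow \frac{d\,c_d}{2}\qquad\text{in probability}.$$
The limit is $8-2\pi^2/3\approx1.420$ in the plane and about $1.836$ in three dimensions. We also prove that the ratio of the final volume to the maximal volume tends to one. For $d\ge3$ their difference is less than one cell, with probability tending to one.

The plane is the hardest case. There a typical late iteration moves the lattice by many cell widths, while the separating sizes form very short intervals. No fresh randomness enters between iterations. We show that the sample contains *traps*, which merge all trajectories on a suitable arithmetic progression of scales and deliver them to a separating size.

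### 1.1. Separation by lattices and existing results

Separation by one prescribed lattice is the birthday problem; see Arratia, Garibaldi and Kilian [3] for limit laws for collisions. Poisson limits for close pairs of observations go back to Silverman and Brown [4]. Searching over a bin width to separate given keys is Sprugnoli's quotient reduction method for perfect hashing [5]. Har-Peled and Jones [6] showed that arbitrary hyperplanes separate $n$ uniform points when about $n^{2/(d+1)}$ of them are used, and that this is optimal up to logarithmic factors. We know of no earlier asymptotic formula for the coarsest separating cubic lattice or for the length of the spectrum.

The merging of walks whose steps are read from a common sequence is familiar from the Kruskal count [7]. Here the sequence is quasi-periodic, and the merged walk must hit an exponentially rare site. We obtain this by a change of measure, as in lower bounds for large deviations.

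### 1.2. Organization of the paper

Section 2 defines the spectrum and reduces it to close pairs. Section 3 determines the coarsest separating lattice (Theorem 1). Maximality is proved in Section 4, first for $d\ge3$ (Theorem 2) and then for $d=2$ (Theorem 3). Section 5 counts the iterations (Theorem 4), and Section 6 discusses the results.

## 2. The critical spectrum and its description by close pairs

Let $X_1,\dots,X_n$ be independent observations from a regular density $f$ on $\mathbb R^d$, $d\ge2$. The uniform density on a finite union of bounded Lipschitz regions is an example. As in the algorithm of [2, Section 4.1], the origin is placed at the lower corner of the smallest axis-parallel box containing the sample. Let $V_n$ be the volume of this box, and write $\lambda$ for volume.

**Definition 1.** The *s-shape* $H(s)$ is the union of the cells $s(z+[0,1)^d)$, $z\in\mathbb Z^d$, that contain an observation. Let $N(s)$ be their number and put $k(s)=n-N(s)$. The size $s$ is *separating* if $k(s)=0$. The largest separating size is denoted by $s^*$.

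All coordinates are nonnegative, so $k$ is left-continuous and the largest size is attained. Among s-shapes with one point per occupied cell, the maximal volume is $\lambda(H(s^*))=n(s^*)^d$.

**Definition 2.** The *critical spectrum* is given by $s_1^d=V_n/n$ and $s_{t+1}^d=\lambda(H(s_t))/n$. Its *length* is $T_n=\min\{t:k(s_t)=0\}$, and its *final size* is $\hat s=s_{T_n}$.

We measure cell sizes by
$$\kappa(s)=\tfrac12n^2s^d\int f^2 .$$
With $\kappa_t=\kappa(s_t)$ and $k_t=k(s_t)$, the recursion becomes
$$\kappa_{t+1}=\kappa_t\Bigl(1-\frac{k_t}{n}\Bigr),\qquad \frac1{\kappa_{t+1}}-\frac1{\kappa_t}=\frac{k_t}{(n-k_t)\kappa_t}.\tag{1}$$
Sufficiently small cells separate the sample. Hence $T_n<\infty$ almost surely, and $\hat s\le s^*$.

Throughout, $c$ and $C$ are positive constants depending only on $f$ and $d$, and $n$ is large. We write *whp* for "with probability tending to one". Define $b$ and $r$ by
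$$b=\frac{2\log n}{d\,c_d},\qquad \kappa(r)=\log^2n .$$

We condition on the at most $d$ observations that attain a coordinate minimum. The other observations are then independent, with density $f$ restricted to the positive orthant and renormalized. The discarded mass has expectation at most $d/(n+1)$, so we may assume that it is at most $n^{-1/2}$. All estimates below are uniform in this conditioning.

### 2.1. Coarse lattices

We first show that the sizes above $r$ are passed quickly. Put $\bar s=(C_0/n)^{1/d}$. For a large constant $C_0$ we have $s_1\le\bar s$, and the support meets fewer than $n$ cells of any side $s\ge\bar s$. Also $s_1>r$ whp.

Cover $[r,\bar s]$ by $O(n\log n)$ intervals $[s',(1+1/n)s']$. Within one interval, the cell walls near the support move by $O(1/n)=o(r)$. Trim a layer of width $C/n$ from each cell of side $s'$ meeting the support. Each trimmed cell then stays inside the cell with the same index throughout the interval.

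There are $O(s'^{-d})$ trimmed cells. Their probabilities $p_z$ are at most $C/n$ and sum to $1-o(1)$. Let $Y$ count those containing at least two of the unconditioned observations. By the Cauchy–Schwarz inequality,
$$\mathbb EY\ge c\sum_z n^2p_z^2\ge c\,\kappa(s').$$
Increasing functions of distinct multinomial counts are negatively associated, so the Chernoff bound $\Pr(Y\le\mathbb EY/2)\le e^{-\mathbb EY/8}$ applies [8]. Both $k(s)$ and $N(s)$ are at least $Y$ throughout the interval. A union bound gives, whp, $k(s)\ge c\kappa(s)$ on $[r,\bar s]$ and $N(\bar s)\ge cn$.

A cell of side $s\le\bar s$ meets at most $2^d$ cells of side $\bar s$. Hence $N(s)\ge cn$ for all such $s$, and $\kappa_{t+1}\ge c\kappa_t$. By (1), $1/\kappa_t$ grows by at least $c/n$ per step while $s_t\ge r$. This proves the following.

**Lemma 1.** *Whp no size $s\ge r$ is separating, and the first index $t_0$ with $s_{t_0}<r$ satisfies $t_0\le Cn/\log^2n$ and $\kappa_{t_0}\ge c\log^2n$.*

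### 2.2. Close pairs

Describe a pair of observations by its coordinatewise minimum $x$ and its coordinatewise absolute difference $v$. Call the pair *close* if $v\in[0,r]^d$. Since $n^3r^{2d}\to0$ and $nr^d\to0$, whp the close pairs are disjoint and avoid the conditioned observations. In that case, for $m\ge1/r$,
$$k(1/m)=\sum_i\mathbf 1\bigl[\{mx_{ij}\}<1-mv_{ij}\text{ for }j=1,\dots,d\bigr].\tag{2}$$
The sum is over the close pairs, and braces denote fractional parts.

We use the following result [9, Theorem 2]. Suppose that each of finitely many indicators $Y_\alpha$ is independent of the family outside a neighborhood $B_\alpha\ni\alpha$. Then their joint law differs in total variation from that of independent Poisson variables with the same means by at most
$$4\sum_\alpha\Bigl(\sum_{\beta\in B_\alpha}\mathbb EY_\alpha\,\mathbb EY_\beta+\sum_{\beta\in B_\alpha\setminus\{\alpha\}}\mathbb EY_\alpha Y_\beta\Bigr).$$
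Let $\alpha$ specify a pair of labels and a part of a finite partition of $\mathbb R^d\times[0,r]^d$. Two indices are neighbors if they share a label. The bound is $O(n^3r^{2d})$ for every partition, so by refinement it holds for the whole process of close pairs.

Put $g=f^2/\int f^2$. Since $f$ is bounded and of bounded variation, the mean density of this process differs from $2^{d-1}n^2f(x)^2$ by $O((r+n^{-1/2})\log^2n)$ in $L^1$. We obtain the following.

**Lemma 2.** *The sample can be coupled with a Poisson process of intensity $2^{d-1}n^2f(x)^2\,dx\,dv$ on $\mathbb R^d\times[0,r]^d$ so that, whp, its points are the close pairs and (2) holds.*

Probabilities are henceforth computed for this process. It has $O(\log^2n)$ points whp. Given their number, the $x_i$ have density $g$, the $v_i$ are uniform, and all are independent. We need three facts about a vector $x$ with density $g$. Here $\mathbb T=\mathbb R/\mathbb Z$.

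- **(E1)** For $|\tau|\ge1$, the law of $\tau x$ on $\mathbb T^d$ is within $C/|\tau|$ of uniform in total variation.
- **(E2)** For $1/2\le\tau'/\tau\le2$, the laws of $\tau x$ and $\tau'x$ are within $C|\tau'/\tau-1|$ in total variation.
- **(E3)** For $\tau\ne0$, each coordinate of $\tau x$ has density at most $C\max(1,1/|\tau|)$ on $\mathbb T$.

The density $g$ has bounded variation and bounded support, so translations and dilations change it in $L^1$ at a bounded rate. This gives (E2). It also gives (E1), on comparing $x$ with $x+U/\tau$ for $U$ uniform on $[0,1]^d$. Fact (E3) holds because the marginals of $g$ are bounded and have bounded support.

## 3. The coarsest separating lattice

Fix a deterministic *level* $K\in[b/2,2b]$ and define $m_0$ by $\kappa(1/m_0)=K$. Thus $m_0\asymp(n^2/K)^{1/d}$. Number the pairs with $v_i\in[0,1/m_0]^d$ as $1,\dots,M$, and put
$$\ell_{ij}=1-m_0v_{ij},\qquad R_i=\prod_j[0,\ell_{ij})\subset\mathbb T^d,\qquad w_i=\prod_j\ell_{ij},\qquad \Psi=-\sum_{i\le M}\log(1-w_i).$$
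The number $M$ is Poisson with mean $2^dK$, and the $\ell_{ij}$ are independent and uniform on $[0,1]$. Hence, whp,
$$|M-2^dK|\le K,\qquad K^{-2}\le\ell_{ij}\le1-K^{-2}\quad\text{for all }i,j.\tag{3}$$

The quantity $e^{-\Psi}$ is the probability that independent uniform phases avoid all the boxes $R_i$. If $W$ is a product of $d$ independent uniform variables, then
$$-2^d\,\mathbb E\log(1-W)=2^d\sum_{j\ge1}\frac1{j(j+1)^d}=c_d .$$
The last equality follows by induction from $\frac1{j(j+1)^d}=\frac1{j(j+1)^{d-1}}-\frac1{(j+1)^d}$. Put $\sigma_d^2=2^d\,\mathbb E\log^2(1-W)<\infty$. The central limit theorem for compound Poisson sums gives
$$\frac{\Psi-c_dK}{\sqrt K}\Longrightarrow\mathcal N(0,\sigma_d^2).\tag{4}$$

### 3.1. Sizes that do not separate

Condition on the $v_i$, subject to (3). For $1/r\le m\le m_0$, separation requires $mx_i\notin R_i$ for every $i\le M$. Consider an interval of such $m$ of length at most $K^{-3}$. By (E1), the probability that $mx_i\notin R_i$ somewhere in the interval is at most
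$$1-w_i+CK^{-3}\le(1-w_i)(1+C/K).\tag{5}$$
The interval therefore contains a separating value with probability at most $Ce^{-\Psi}$. At most $n^{2/d}K^3$ intervals cover the range. Together with Lemma 1 this shows that, whp,
$$\Psi\ge\tfrac2d\log n+4\log K\quad\text{implies}\quad\kappa(s^*)\le K.\tag{6}$$

### 3.2. Scanning the phases

For the converse we show that any sufficiently likely pattern of phases occurs at some size near $1/m_0$. Put
$$\rho=\lceil K\rceil^{-20},\quad \Lambda=\rho^{-2d-4},\quad D=\lceil n\Lambda/m_0\rceil,\quad J=\lfloor n/(\Lambda D)\rfloor,\quad m(y)=m_0e^{y/(dn)} .$$
Then $J\asymp m_0/\Lambda^2$. For each *offset* $\gamma\in\{0,\rho,\dots,1-\rho\}$, the *candidates* are the numbers $y=\gamma+jD$ with $1\le j\le J$. A *$\rho$-cube* is a cell of the lattice of side $\rho$, in Euclidean space or on a torus.

Let $\mathcal E\subset\mathbb T^{dM}$ be a union of $\rho$-cubes, of measure $|\mathcal E|$. Call it *admissible* if it is determined by $M$, the $\ell_{ij}$, and the $\rho$-cubes containing the $x_i$.

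Averaging $g$ over $\rho$-cubes changes it by $O(\rho)$ in $L^1$. As $K\rho\to0$, we may assume that, given the data determining $\mathcal E$, each $x_i$ is uniform in its cube.

Let $m<m'$ correspond to two candidates with the same offset, and put $\Delta=m'-m$. Then $\Delta\ge\Lambda/d$ and $\Delta/m\le C/\Lambda$. For independent $U,V$ uniform on $[0,1]^d$, the vector
$$x'=x_i+U/\Delta+V/m$$
has a law within $C/(\rho\Lambda)$ of that of $x_i$. The phases $mx'$ and $\Delta x_i+U$ are independent and uniform on $\mathbb T^d$. Their sum differs from $m'x'$ by $O(1/\Lambda)$. Hence $(mx_i,m'x_i)$ falls in any given pair of $\rho$-cubes with probability
$$\rho^{2d}+O\bigl(1/(\rho\Lambda)\bigr)=\rho^{2d}\bigl(1+O(\rho^3)\bigr).$$

Multiply over $i\le M$. The events $(m(y)x_i)_{i\le M}\in\mathcal E$ have probabilities $|\mathcal E|(1+O(\rho^2))$, and their pairwise intersections have probabilities $|\mathcal E|^2(1+O(\rho^2))$. By Chebyshev's inequality, none occurs with probability at most $C/(J|\mathcal E|)+C\rho^2$. Summing over the $1/\rho$ offsets proves the following.

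**Lemma 3.** *Let $\mathcal E$ be admissible. Whp, if $|\mathcal E|\ge\Lambda^3/m_0$, then for every offset some candidate $y$ has $(m(y)x_i)_{i\le M}\in\mathcal E$.*

Take for $\mathcal E$ the union of the $\rho$-cubes contained in $\prod_i(\mathbb T^d\setminus R_i)$. Under (3),
$$|\mathcal E|\ge\prod_i(1-w_i-C\rho)\ge\tfrac12e^{-\Psi}.$$
For $m\ge m_0$, a pair contributes to (2) only if $i\le M$ and $mx_i\in R_i$. Also, every candidate has $\kappa(1/m(y))=Ke^{-y/n}\ge K-1$. Thus, whp,
$$\Psi\le\tfrac2d\log n-C\log K\quad\text{implies}\quad\kappa(s^*)\ge K-1.\tag{7}$$

Now take $K=b+z\sqrt b$ with $z$ fixed, and recall that $c_db=\frac2d\log n$. By (4), the hypothesis of (6) has limiting probability $\Pr(\mathcal N(0,1)\le c_dz/\sigma_d)$. The hypothesis of (7) has the complementary limiting probability. We have proved the following theorem.

**Theorem 1.** *For a regular density in dimension $d\ge2$,*
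$$\frac{\kappa(s^*)-b}{\sqrt b}\Longrightarrow\mathcal N\bigl(0,\sigma_d^2/c_d^2\bigr),\qquad b=\frac{2\log n}{d\,c_d}.$$

## 4. Maximality of the final hull

### 4.1. Three or more dimensions

Let $d\ge3$, $K=0.9b$ and $\epsilon=n^{-1/(2d)}$. By (4) and Theorem 1, whp $\Psi\ge\frac{1.6}d\log n$, and $m^*=1/s^*$ lies in $[1/r+1,m_0-1]$.

A *crossing* of a close pair is a value of $m$ at which one of its points lies on a cell wall. Cover $[1/r,m_0]$ by $O(m_0/\epsilon)$ subintervals of length $3\epsilon$, so that every subinterval of length $2\epsilon$ lies in one of them. Given the $v_i$, a specified pair has a crossing in a specified interval with probability $O(\epsilon)$, by (E1).

Choose two close pairs, in $O(\log^4n)$ ways, and apply (5) to the remaining pairs $i\le M$. Omitting two factors costs at most $K^4$. Hence the probability that some interval contains both a separating value and crossings of two different pairs is at most
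$$o(1)+C\,\frac{m_0}{\epsilon}\,(\log^4n)\,\epsilon^2K^4n^{-1.6/d}=o(1).$$

At $m^*$, some pair $i$ becomes separated because $m^*(x_{ij}+v_{ij})$ is an integer for some $j$. It stays separated until $m$ has increased by $m^*v_{ij}/x_{ij}\ge cv_{ij}/r$. Whp this exceeds $\epsilon$ for all $i$ and $j$. No other pair has a crossing within $\epsilon$ of $m^*$. Therefore, whp,
$$k(1/m)=1\ \text{ on }[m^*-\epsilon,m^*),\qquad k(1/m)=0\ \text{ on }[m^*,m^*+\epsilon].$$

By Lemma 1, $1/s_{t_0}<m^*-\epsilon$ whp. From then until $m^*$ is reached, the increments of $1/s_t$ are $O(m_0n^{-1}\log^2n)$. This is $o(\epsilon)$ because $d\ge3$. The spectrum thus steps from the first of the two intervals into the second and stops. Its last step multiplies the cell volume by $1-1/n$, which gives the next theorem.

**Theorem 2.** *For a regular density in dimension $d\ge3$, whp*
$$\lambda(H(s^*))-(s^*)^d<\lambda(H(\hat s))\le\lambda(H(s^*)).$$
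*In particular, Theorem 1 also holds with $\hat s$ in place of $s^*$.*

### 4.2. The plane

Let $d=2$ and $K=(1-\varepsilon)b$, with $0<\varepsilon<1/2$ fixed. Condition on $M\in[3K,5K]$ and put
$$a=\frac{m_0}{2n}\asymp K^{-1/2},\qquad P=\frac{aM}4\asymp K^{1/2}.$$
Near $m_0$, one iteration increases $m$ by about $ak$, and $P$ is the mean increase. Call the points of $a\mathbb Z\cap[-K,-P/2]$ *sites*. For $\theta_1,\dots,\theta_M\in\mathbb T^2$, define
$$F(\tau)=\sum_{i\le M}\mathbf 1[\theta_i+\tau x_i\in R_i],\qquad\Phi(\tau)=\tau+aF(\tau).$$

**Definition 3.** The configuration $(x,\ell,\theta)$ is a *trap* if:

1. $F(0)=0$;
2. the $\Phi$-orbit of every site in $[-K,-K/2]$ passes through sites until it lands on $0$;
3. whenever $\tau$ is a site or $0$, each phase $\theta_{ij}+\tau x_{ij}$ is at distance at least $K^{-10}$ from $\{0,\ell_{ij}\}$ in $\mathbb T$.

We shall choose $\theta$ at random, without changing the law of $(x,\ell)$, and obtain a trap whp. Only $o(K/\log K)$ of the $\theta_i$ will be treated specially. As a result, a trap will be almost as likely as condition 1 alone.

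#### 4.2.1. Layout

Put $G=K^{1/200}$ and $\eta=G^{-2}$. Define
$$G_t=G(1+tG/P),\qquad L_0=P-5G,\qquad L_{t+1}=L_t-G_t+G/2 .$$
Let $u$ be the first index with $L_u\le10G$. Then $u\le2P/G$, so $G\le G_t\le3G$ for $t\le u$, and $L_u>0$. Define $p_0,\dots,p_u$ by
$$p_u=-2P,\qquad p_{t+1}=p_t+P+G_t ,$$
and put $I_t=[p_t,p_t+L_t]$. Consecutive intervals are at least $6G$ apart, and $|p_0|=O(K/G)$. Finally, put
$$z=p_0-P-3G,\qquad Z_1=[z-\eta,z+\eta],\qquad Z_2=[-P-\eta,-P+\eta].$$
Every orbit will be led through $I_0,I_1,\dots,I_u,Z_2$ to $0$.

Divide the labels $1,\dots,M$ deterministically into three classes. Each site in $Z_1\cup Z_2$ receives $\lceil100G/a\rceil$ *switches*. A further $M_1=\lceil K/G^5\rceil$ pairs are *steering pairs*. The rest are *ordinary*. The number of switches and steering pairs together is $M'=O(K/G)$.

#### 4.2.2. Ordinary pairs and switches

We drop the label $i$ when discussing one pair. The following choices are made independently for different pairs.

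For an ordinary pair, take $\theta$ uniform on $\mathbb T^2\setminus R$. For a switch at the site $\tau^\circ$, take $\theta_2$ uniform on $[\ell_2,1)$ and put $\theta_1=\chi-\tau^\circ x_1$. Here $\chi$ equals $0$ or $\ell_1$ with equal probabilities. In both cases $\theta\notin R$, and at every site
$$\Pr(\theta+\tau x\in R)=\tfrac14+O(1/|\tau|).\tag{8}$$

For ordinary pairs, (8) follows from (E1). For a switch, fix $x$ and put $y=\{(\tau-\tau^\circ)x_1\}$. Averaged over $\ell_1$, the first phase lies in $[0,\ell_1)$ with probability $1-y$ if $\chi=0$, and with probability $y$ if $\chi=\ell_1$. The average is exactly $1/2$. Given $x$, the second coordinate is independent of the first, and (E1) applies to it. This proves (8). It also shows that in both cases the probability is the mean of a fixed bounded function of $\tau x$.

Let $\nu(\tau)$ be the sum of $a(\mathbf 1[\theta_i+\tau x_i\in R_i]-\frac14)$ over these two classes. By (8), $\mathbb E\nu(\tau)=O(1)$. There are $O(K^{3/2})$ sites, so Hoeffding's inequality gives, whp,
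$$|\nu(\tau)|\le\log K\quad\text{at all sites}.\tag{9}$$

Now let $\tau,\tau'$ be sites in $[-2P-2,-2P+11G]$ with $|\tau-\tau'|\le G^{-5}$. By (E2), the means of $\nu(\tau)$ and $\nu(\tau')$ differ by $O(G^{-5})$. These sites are at distance more than $1$ from $0$ and from $Z_1\cup Z_2$. Hence, by (E3), the two indicators of any one pair differ with probability $O(G^{-5})$. Bernstein's inequality gives, whp for all such $\tau,\tau'$,
$$|\nu(\tau)-\nu(\tau')|\le G^{-5/2}\log K=o(\eta).\tag{10}$$

#### 4.2.3. Steering pairs

Fix the ordinary pairs and the switches, and suppose that (9) and (10) hold. The steering pairs will add a prescribed function $h=h_0+h_1+h_2$ to the step.

The function $h_0$ opens a gap between the orbits. It is smooth and supported in $[z-5G,z+5G]$. It satisfies $|h_0|\le4G$ and $(\tau-z)h_0(\tau)\ge0$, and it equals $\pm4G$ where $\eta\le\pm(\tau-z)\le4G$. We choose it with $j$th derivative $O_j(G\eta^{-j})$.

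The function $h_1$ sweeps the orbits together. Fix a smooth $\beta$, supported in $[-1,5]$, such that $\int\beta=0$, $\beta=4$ on $[0,4]$, and $0\le\beta\le4$ on $[4,5]$. Put
$$h_1(\tau)=G\sum_{0\le t<u}\beta\Bigl(\frac{\tau-p_t}G\Bigr).$$

The function $h_2$ compresses $I_u$. Extend $\nu$ by its value at the nearest site. Restrict $-2P-\tau-\nu(\tau)$ to $[-2P-1,-2P+10G+1]$, and convolve it with a fixed smooth probability kernel scaled to the support $[-G^{-5}/2,G^{-5}/2]$. By (10), the resulting function satisfies
$$h_2(\tau)=-2P-\tau-\nu(\tau)+o(\eta)\quad\text{at the sites of }I_u.\tag{11}$$

Write $e(t)=e^{2\pi it}$ and $\hat h(\omega)=\int h(\tau)e(-\omega\tau)\,d\tau$. We claim that, for any fixed $c>0$,
$$\|\hat h\|_\infty\le CG^2K^{1/4},\qquad\int_{|\omega|>cG^6}|\hat h(\omega)|\,d\omega=o(\eta).\tag{12}$$
The definitions give $\|h^{(20)}\|_1\le CG^{102}$, so the integral is $O(G^{-12})$. They also give $\|h_0\|_1+\|h_2\|_1\le CG^2$.

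For $h_1$ we use van der Corput's estimate [10, Theorem 2.2]. If a real quadratic polynomial $\varphi$ has $|\varphi''|=\mu>0$, then $|\sum_{0\le t<u}e(\varphi(t))|\le C(u\mu^{1/2}+\mu^{-1/2})$. The sequence $p_t$ is quadratic in $t$, with second derivative $G^2/P$. Therefore
$$|\hat h_1(\omega)|\le CG^2\sqrt{P/G}\;|\hat\beta(G\omega)|\bigl(|G\omega|^{1/2}+|G\omega|^{-1/2}\bigr).$$
Since $\hat\beta$ is a Schwartz function vanishing at $0$, (12) follows.

Next we choose a frequency. The density $g$ is bounded below on a ball of fixed radius at bounded distance from the origin. Choose $\xi^0\in\mathbb Z^2$, with bounded nonzero entries, so that the line $\xi^0\cdot x=0$ passes within half a radius of the center. For a small constant $c'$ and an interval $I$ of length $c'$, the ball contains the parallelogram
$$B=\{x:x_1\in I,\ |\xi^0\cdot x|\le c'\}.$$
Put $\xi=\lceil G^6\rceil\xi^0$ and $\Omega=c'\lceil G^6\rceil$. Define
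$$\psi(\omega)=-\frac{8\pi^2\Omega\,\xi_1\xi_2}{aM_1}\,\hat h(\omega),\qquad A(x)=\frac{\psi(\xi\cdot x)}{\lambda(B)\,g(x)}\ \text{ on }B,$$
with $A=0$ outside $B$. By (12), $\|\psi\|_\infty$ and $\|A\|_\infty$ are $O(G^{25}K^{-1/4})=o(1)$. If (9) or (10) fails, take $A=0$ everywhere.

Given its $(x,\ell)$, each steering pair independently receives a phase with density
$$\frac{\mathbf 1[\ell_1\le\theta_1<1]}{1-\ell_1}\Bigl(1+\operatorname{Re}\bigl[A(x)e(-\xi\cdot\theta)\bigr]\Bigr).\tag{13}$$
This is a probability density because $\xi_2\ne0$, and it vanishes on $R$.

We compute $\Pr(\theta+\tau x\in R)$ at a site by substituting $\phi=\theta+\tau x$. The term $1$ in (13) contributes $\frac14+O(1/|\tau|)$, by (E1). In the other term, $x$ is averaged uniformly over $B$. Under this average, $x_1$ and $\xi\cdot x$ are independent and uniform on $I$ and $[-\Omega,\Omega]$.

The first factor of (13) is a nonnegative periodic function of mean one, evaluated at $\phi_1-\tau x_1$. Its average over $x_1$ is therefore $1+O(1/|\tau|)$, uniformly in $\phi_1$ and $\ell_1$. Since $\ell$ is uniform,
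$$\mathbb E\int_Re(-\xi\cdot\phi)\,d\phi=-\frac1{4\pi^2\xi_1\xi_2}.$$
It follows that
$$\Pr(\theta+\tau x\in R)=\frac14+\frac1{aM_1}\int_{-\Omega}^{\Omega}\hat h(\omega)e(\omega\tau)\,d\omega+O(1/|\tau|).$$

Sum over the steering pairs and multiply by $a$. The error term becomes $O(aM_1/P)=O(G^{-5})$. By Hoeffding's inequality, whp the fluctuation is at most $a\sqrt{M_1}\log K=o(\eta)$ at every site. Fourier inversion and (12) now give, whp and uniformly over the sites,
$$\Phi(\tau)=\tau+P+\nu(\tau)+h(\tau)+o(\eta).\tag{14}$$

#### 4.2.4. Setting the switches

Condition 3 of Definition 3 concerns $O(K^{5/2})$ phases. Set aside the first phase of each switch at its own site. Given $\ell$ satisfying (3), every other phase has density at most $CK^2$. This follows from (E3) and the definitions, since the second factor of (13) is at most $2$. Hence whp all these phases are at distance at least $2K^{-10}$ from the corresponding endpoints.

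Move the first coordinate of $\theta$ for each switch by $+K^{-10}$ or $-K^{-10}$. For any choice of signs, conditions 1 and 3 then hold. A switch can change its indicator only at its own site, and the sign $+$ changes nothing.

Suppose that the second phase of a switch lies in $[0,\ell_2)$ at its own site. Then the sign $-$ lowers $F$ there by one if $\chi=0$, and raises it by one if $\chi=\ell_1$. A switch is of each of these two kinds with probability $\frac14+o(1)$. By Hoeffding's inequality, whp every site in $Z_1\cup Z_2$ has at least $10G/a$ switches of each kind. We may thus change $\Phi$ separately at each such site by any multiple of $a$ of size at most $10G$.

By (9) and (14), this suffices to send all sites of $Z_1$ into $[p_0,p_0+1]$ and all sites of $Z_2$ to $0$. At the other sites (14) still holds, and in particular $|\Phi(\tau)-\tau-P-h(\tau)|\le G/2$. We can now verify condition 2.

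- If $\tau<z-\eta$, then $\tau+h(\tau)\le z-4G$, so $\tau<\Phi(\tau)\le z+P-3G$. Every orbit from $[-K,-K/2]$ therefore visits $[z-\eta,z+P-3G]$.
- If $z+\eta<\tau\le z+P-3G$, then $\tau+h(\tau)\in[z+4G,z+P-3G]$. Hence $\Phi(\tau)\in[z+P+3G,z+2P-2G]=I_0$. The sites of $Z_1$ also map into $I_0$.
- If $\tau\in I_t$ with $t<u$, then $\tau+h(\tau)\in[p_t+4G,p_t+L_t]$, because $L_t>10G$. Since $G_t\le3G$, we get $\Phi(\tau)\in I_{t+1}$.
- If $\tau\in I_u$, then (11) and (14) give $\Phi(\tau)\in Z_2$. The next step lands on $0$.

The construction thus produces a trap whp.

#### 4.2.5. Capture of the spectrum

Let $\mathcal E$ be the union of the $\rho$-cubes containing some $\theta$ for which $(x',\ell,\theta)$ is a trap, for some $x'$ with each $x_i'$ in the same $\rho$-cube as $x_i$. This set is admissible.

By Markov's inequality, whp $(x,\ell)$ is such that the construction succeeds with conditional probability at least $1/2$. The ordinary phases were uniform on a set of measure at least $e^{-\Psi}$, and they were never altered. The projection of $\mathcal E$ onto the ordinary coordinates therefore has measure at least $e^{-\Psi}/2$. Since $\mathcal E$ is a union of $\rho$-cubes, (4) gives, whp,
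$$|\mathcal E|\ge\tfrac12\rho^{2M'}e^{-\Psi}\ge n^{-1+\varepsilon/2}\ge\Lambda^3/m_0 .$$
Here we used $M'\log(1/\rho)=o(K)$. By Lemma 3, whp every offset has a candidate whose phases lie in $\mathcal E$.

Put $y_t=n\log(K/\kappa_t)$. Then
$$1/s_t=m(y_t),\qquad y_{t+1}-y_t=k_t+O(k_t^2/n),\qquad y_{t+1}-y_t\ge k_t .$$
Suppose that $y_t$ eventually exceeds $2n/\Lambda$. By Lemma 1 and the bound on the number of close pairs, the first nonnegative value $y_{t_1}$ is $O(\log^2n)$.

Choose an offset $\gamma$ and a number $\tilde y_{t_1}\in\gamma+\mathbb Z$ within $\rho$ of $y_{t_1}$. Put $\tilde y_{t+1}=\tilde y_t+k_t$. While $0\le y_t\le2n/\Lambda$, we have $k_t\le M$, and so
$$|y_t-\tilde y_t|\le\rho+CM/\Lambda\le2\rho .$$

Take a successful candidate $y'$ for this offset, and a corresponding trap $(x',\ell,\theta)$. The numbers $\tau_t=a(\tilde y_t-y')$ lie in $a\mathbb Z$ and satisfy $\tau_{t+1}=\tau_t+ak_t$. They start below $-K$ because $aD\ge\Lambda/2$. Their increments are $O(\sqrt K)$, so they visit $[-K,-K/2]$.

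When $|\tau_t|\le K$, the mean value theorem gives $m(y_t)=m(y')+\tau_t+O(\rho)$. Hence
$$m(y_t)x_i\equiv\theta_i+\tau_tx_i'+O(K\rho)\pmod 1,\qquad 1-m(y_t)v_{ij}=\ell_{ij}+O(1/\Lambda).$$
Both errors are $o(K^{-10})$. By (2) and condition 3, $k_t=F(\tau_t)$ whenever $\tau_t$ is a site or $0$.

The sequence $\tau_t$ therefore follows $\Phi$ to $0$, where the spectrum stops. At that point $y_t\le n/\Lambda+2$, a contradiction. Thus whp $\kappa(\hat s)\ge Ke^{-2/\Lambda}\ge(1-\varepsilon)b-1$. As $\varepsilon$ is arbitrary and $\hat s\le s^*$, Theorem 1 yields the following.

**Theorem 3.** *For a regular density in the plane, $\lambda(H(\hat s))/\lambda(H(s^*))\to1$ in probability.*

## 5. Length of the spectrum

Let $d\ge2$ again. By Theorems 1–3, $\kappa(\hat s)/b\to1$ in probability. Together with Lemma 1 this gives
$$\sum_{t_0\le t<T_n}\Bigl(\frac1{\kappa_{t+1}}-\frac1{\kappa_t}\Bigr)=\frac{1+o_{\Pr}(1)}b.\tag{15}$$
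It remains to show that almost all the terms are close to $1/n$.

Fix a small $\varepsilon>0$. Divide the range $b/2\le\kappa\le\log^2n$ into $O(n\log n)$ intervals of length at most $1/n$ in $\log\kappa$. By (1), each contains at most one $\kappa_t$ with $t<T_n$. Call an interval *bad* if $|k(s)-\kappa(s)|>\varepsilon\kappa(s)$ somewhere in it.

Across one interval, $m=1/s$ changes by $O(m/n)=o(1)$. The count (2) lies between the number of pairs counted throughout the interval and the number counted somewhere in it. Both numbers are Poisson. By (E1), both have mean $(1+o(1))\kappa$.

Poisson tail bounds show that an interval is bad with probability at most $n^{-c(\varepsilon)}$, for some $c(\varepsilon)>0$. By Markov's inequality, whp at most $n^{1-c(\varepsilon)/2}$ iterations start in bad intervals. Each contributes $O(n^{-1}\log n)$ to (15), so their total contribution is $o(1/b)$.

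By (1), every other term of (15) lies between $(1-2\varepsilon)/n$ and $(1+2\varepsilon)/n$. Finally, $t_0=o(n/b)$ by Lemma 1. Hence $T_nb/n\to1$ in probability. Since $\lambda(H(\hat s))=2\kappa(\hat s)/(n\int f^2)$, we arrive at the main theorem.

**Theorem 4.** *For a regular density $f$ in a fixed dimension $d\ge2$, the critical s-shape spectrum satisfies*
$$\frac{\log n}{n}\,T_n\longrightarrow d\,2^{d-1}\Bigl(d-\sum_{j=2}^d\zeta(j)\Bigr),\qquad \frac n{\log n}\,\lambda(H(\hat s))\longrightarrow\frac4{d\,c_d\int f^2},$$
*both in probability.*

## 6. Summary and discussion

For regular densities in dimension $d\ge2$, the length of the critical spectrum does not depend, to first order, on the region or the density. The final hull is asymptotically maximal, although its volume tends to zero. For uniform sampling, Theorem 4 shows that this volume multiplied by $d\,c_d\,n/(4\log n)$ converges in probability to the volume of the region.

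The zeta values arise because every lattice is tested against the same close pairs. Treating different cell sizes as independent birthday experiments would give $1$ in place of $c_d$. The true constant is larger because an unusually close pair obstructs nearly every size at once.

Several questions remain open. We have not treated $d=1$, where the quadratic term in the recursion for $y_t$ can no longer be neglected in the phases. We have not determined the fluctuations of $T_n$. In the plane, the proof gives no useful bound at practical sample sizes, and it does not decide whether the one-cell accuracy of Theorem 2 persists.
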